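\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cube}{\{\pm1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{Polynomial-Time DNF Learning\\under Markov Random Fields at Any Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formulas in disjunctive normal form (DNF) are learnable in polynomial time under product distributions, either with membership queries or, after a small random perturbation of the distribution, from random examples alone.
Both results rest on Fourier analysis of independent bits, and extending them to correlated inputs is a long-standing problem.
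We prove that both hold under every Markov random field of constant order and constant $\ell_1$ width.
The field may be unknown, dense, and slowly mixing.
The previous smoothed result for such fields covers only juntas and requires a sparse dependency graph.
Our main identity resembles the Boltzmann covariance trick from bi-level reinforcement learning, which removes the need to revisit a state with a different action.
The identity expresses averaged derivatives of the target as correlations with known functions.
We show that these averages can replace Fourier coefficients: they determine a DNF up to small error, few of them are large, and the large ones that matter can be found efficiently.
\end{abstract}

\section{Introduction}

Learning DNF formulas has been a central problem of computational learning theory since \citet{valiant}.
The learner observes labeled examples $(X,f(X))$, where $X\sim\mu$ and $f$ is a disjunction of at most $s$ conjunctions over $n$ bits, and must produce a hypothesis $h$ such that
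\[
\Pr_{X\sim\mu}[h(X)\neq f(X)]\le\varepsilon .
\]
For arbitrary $\mu$, this is hard under an assumption on refuting random formulas \citep{daniely}.
For product distributions, two positive results stand out.
\citet{jackson} gave a polynomial-time algorithm that may query $f$ at points of its choice.
\citet{kst} dispensed with queries in a smoothed setting, where the biases of the bits receive a small random perturbation.

Real inputs are rarely independent, however, and \citet{kst} asked whether their smoothed analysis extends beyond product distributions.
\citet{ck} obtained such an extension for $O(\log n)$-juntas, under Markov random fields (MRFs) with smoothed external fields and degree $O(\log n)$.
To our knowledge, the question has remained open for DNFs and even for decision trees, and no analogue of Jackson's theorem is known for general Ising models of bounded width.
The best general bound we know in either setting is the elementary $n^{O(\log(s/\varepsilon))}$, obtained by enumerating short terms \citep{verbeurgt}.

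We resolve both questions for MRFs of constant order and width.
DNFs are learnable in polynomial time 1) with membership queries, under every such MRF (Theorem~\ref{thm:query}); and 2) from random examples, when its external fields are smoothed (Theorem~\ref{thm:smooth}).
The width can be any constant, so the results apply on both sides of a phase transition.
We assume no degree bound, correlation decay, or efficient sampler.

A similar idea appears in \citet{kudo}, who study a leader influencing a follower with a Boltzmann policy.
The leader's gradient contains a factor centered over the follower's actions, and estimating that factor appears to require an oracle that revisits a state with different actions.
Their \emph{Boltzmann covariance trick} transfers the centering to the other factor, after which one visit suffices.
A discrete derivative of $f$ poses the same difficulty, since it compares labels at points that agree outside a few coordinates.
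We transfer the derivative to the Boltzmann weights, which can be learned from unlabeled data.
The resulting test functions are not orthogonal, but their Gram matrix has bounded row sums at every temperature.
This suffices to rebuild both algorithms.

\section{Preliminaries}

\subsubsection*{Markov Random Field}

For $U\subseteq[n]$, let $\chi_U(x):=\prod_{i\in U}x_i$.
A $(t,\lambda)$-MRF is a distribution on $\cube^n$ of the form
\[
\mu(x)\propto e^{H(x)},\qquad H=\sum_{1\le|U|\le t}\widehat H(U)\chi_U,\qquad \sum_{U\ni i}|\widehat H(U)|\le\lambda\quad\text{for all }i .
\]
We call $t$ the order and $\lambda$ the width. Ising models have $t=2$.
Given any other coordinates, each value of $X_i$ has probability at least $\delta:=1/(1+e^{2\lambda})$.
Apart from Hoeffding's inequality, we use one external result.

\begin{fact}[\citealp{km}]\label{fact}
Fix $t$ and $\lambda$. From independent samples of a $(t,\lambda)$-MRF, one can compute in time $(n^t/\eta)^{O(1)}\log(1/\zeta)$ a polynomial $H'$ of degree at most $t$ such that, with probability at least $1-\zeta$,
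$\sum_{U\ne\emptyset}|\widehat{H'}(U)-\widehat H(U)|\le\eta$.
\end{fact}

\subsubsection*{Learning Models}

A \emph{term} $(V,y)$ is the function $\I\{x_V=y\}$, and an $s$-term DNF $f:\cube^n\to\{0,1\}$ is a disjunction of at most $s$ terms.
The learner knows $s$, $t$, $\lambda$, and $\varepsilon,\zeta\in(0,1/2)$, and receives independent examples $(X,f(X))$.
In the \emph{query model}, it may also evaluate $f$ at any point.

In the \emph{smoothed model}, an adversary first fixes $f$ and a $(t,\lambda)$-MRF $\mu_0$. Examples are then drawn from
\[
\mu_\theta(x)\propto\mu_0(x)\,e^{\theta\cdot x},
\]
where $\theta$ is drawn once and is not revealed.
Its coordinates are independent, lie in $[-1,1]$, and have densities at most $1/(2\sigma)$ for a known $\sigma\in(0,1]$.
The uniform distribution on $[-\sigma,\sigma]$ is an example.
We treat $t$, $\lambda$, and $\sigma$ as constants and count real arithmetic at unit cost.

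\subsubsection*{Derivatives and a Weighted Norm}

We write $x^{\oplus i}$ for $x$ with bit $i$ flipped, and $x^{S\gets z}$ for $x$ with the bits in $S$ set to $z$.
Every function on the cube has an expansion $g=\sum_U\widehat g(U)\chi_U$. Define
\[
\partial_Sg(x):=2^{-|S|}\sum_{y\in\cube^S}\chi_S(y)\,g(x^{S\gets y})=\sum_{U\supseteq S}\widehat g(U)\chi_{U\setminus S}(x),
\qquad
\|g\|:=\sum_U2^{|U|}|\widehat g(U)| .
\]
This norm dominates $\max|g|$ and does not increase when coordinates are fixed or flipped.
It satisfies $\|gg'\|\le\|g\|\|g'\|$, and hence $\|e^g\|\le e^{\|g\|}$.
Note that $\|\I\{x_i=z_i\}\|=3/2$.

A \emph{pattern} is a pair $\alpha=(S,z)$ with $z\in\cube^S$, and its size is $|\alpha|:=|S|$.
We write $\beta\preceq\alpha$ if $\beta$ is the restriction of $\alpha$ to a subset of $S$, and $\alpha\setminus\beta$ for the restriction to the rest of $S$.

\section{Related Works}

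\paragraph{DNF Learning under Product Distributions}
\citet{jackson} combines boosting with the search for large Fourier coefficients of \citet{gl} and \citet{kushilevitz}.
\citet{kst} show that, after smoothing, large coefficients can be found by adding one variable at a time, and that these coefficients suffice to learn a DNF.
\citet{feldman} simplifies the last step by fitting a bounded function to the low-degree spectrum through clipped updates.
We keep this outline, and our outer loop is Feldman's.
Its ingredients use independence through Parseval's identity, the resampling of coordinates, and the polynomial dependence of coefficients on the biases.
Our contribution is a replacement for each of them.

\paragraph{Learning under Dependent Inputs}
\citet{kanade} propose eigenvectors of a Markov chain as a substitute for the Fourier basis, and learn juntas from a labeled, rapidly mixing walk.
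\citet{afk} learn sparse polynomials and logarithmic-depth decision trees with local queries under locally smooth distributions.
\citet{heidari} learn DNFs with queries under restricted Bayesian networks, such as trees with bounded differences.
\citet{cgmv} learn constant-depth circuits in quasi-polynomial time under strong spatial mixing and polynomial growth.
The closest work, \citet{ck}, uses the dependency graph to identify the relevant variables of a junta.
That step alone does not suffice for DNFs, where every variable can be relevant.

The likelihood ratios in our test functions resemble those used for interaction screening \citep{vuffray}.
\citet{kudo} relate their trick to the covariance theorem of \citet{movellan}.

\section{Proposed Approach}

We first define the coefficients that replace the Fourier spectrum.
We then give two procedures for finding large coefficients, and finally assemble the learner.
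Throughout,
\begin{equation}\label{eq:param}
k:=\left\lceil\delta^{-1}\ln(16s/\varepsilon)\right\rceil,\qquad \tau:=\frac{\varepsilon}{48\,s\,3^k},
\end{equation}
so any constant raised to the power $k$ is polynomial in $s/\varepsilon$.
Proofs are given in Appendix~\ref{apdx}.

\subsection{Coefficients for Markov Random Fields}

For a positive distribution $\nu$ on a cube and a pattern $\alpha=(S,z)$, define
\[
D_\alpha g(x):=\I\{x_S=z\}\,\partial_Sg(x),\qquad c^\nu_g(\alpha):=\E_\nu[D_\alpha g].
\]
We omit the superscript when $\nu$ is the distribution $\mu$ of the examples.
Regard the bits outside $S$ as a state and the bits in $S$ as an action.
Evaluating $D_\alpha g$ then takes $2^{|S|}$ visits to one state.
To avoid them, we define the \emph{Benefit}, borrowing the name from \citet{kudo}:
\[
B^\nu_\alpha(x):=2^{-|S|}\chi_S(x)\,\frac{\nu(x^{S\gets z})}{\nu(x)} .
\]
Summing first over the action gives
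\begin{equation}\label{eq:trick}
\E_\nu[g\,B^\nu_\alpha]
=\sum_{x_{-S}}\nu(z,x_{-S})\;2^{-|S|}\sum_{x_S}\chi_S(x)g(x)
=\E_\nu[D_\alpha g].
\end{equation}
The left side needs only one label per state.
For $S=\{i\}$, the Benefit is a state-dependent multiple of the centered action $x_i-\E_\nu[X_i\mid x_{-i}]$.
In that case \eqref{eq:trick} is the Boltzmann covariance trick: a conditional covariance with $g$ is computed by centering the other factor.
Since $D_\alpha=D_{\alpha\setminus\beta}D_\beta$, we can also transfer only part of the derivative:
\begin{equation}\label{eq:partial}
c^\nu_g(\alpha)=\E_\nu\big[D_\beta g\cdot B^\nu_{\alpha\setminus\beta}\big]\qquad(\beta\preceq\alpha).
\end{equation}

Call $\nu$ \emph{$\kappa$-regular} if the function $\nu(x^{\oplus i})/\nu(x)$ has norm at most $\kappa$ for every $i$.
We fix
\[
\Lambda:=2^t\lambda,\qquad \kappa:=\exp\big(7e^{2\Lambda}(t\Lambda+5)\big),\qquad \Gamma:=(3\kappa)^k .
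\]
Let $H_i:=\sum_{U\ni i}\widehat H(U)\chi_U$, so that $\|H_i\|\le\Lambda$.
Every $(t,\lambda)$-MRF is $\kappa$-regular, because its flip ratio is $e^{-2H_i}$.

\begin{proposition}[Few coefficients are large]\label{prop:bessel}
If $\nu$ is $\kappa$-regular, then $\|B^\nu_\alpha\|\le\Gamma$ whenever $|\alpha|\le k$, and every function $g$ satisfies
\[
\sum_{|\alpha|\le k}c^\nu_g(\alpha)^2\le\Gamma\,\E_\nu[g^2].
\]
\end{proposition}

The proof applies \eqref{eq:trick} with $g$ equal to another Benefit.
The correlation of two Benefits is thus an averaged derivative of one of them.
It is controlled by the direct interactions in $H$, whatever long-range correlations $\nu$ may have.

Call a term \emph{short} if it has at most $k$ variables.
Let $\mathcal T$ consist of the empty pattern and all $(S,-y_S)$ with $S\subseteq V$ for some short term $(V,y)$ of $f$.

\begin{proposition}[The coefficients determine a DNF]\label{prop:dnf}
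For a $(t,\lambda)$-MRF $\mu$, an $s$-term DNF $f$, and any $h:\cube^n\to[0,1]$,
\[
\E_\mu|f-h|\le 3s\,3^k\max_{\alpha\in\mathcal T}|c_f(\alpha)-c_h(\alpha)|+\varepsilon/8 .
\]
\end{proposition}

The product versions of this bound \citep{kst,feldman} expand each term in the Fourier basis, which amounts to conditioning on the term.
Under an MRF, conditioning can change the law of every other coordinate.
We instead overwrite the variables of the term and leave the others alone.
This gives an upper bound because $f-h\ge0$ wherever the term holds.

\subsection{Learning with Membership Queries}

The search of \citet{kushilevitz} resamples the first $j$ coordinates given the others.
At low temperature, this can be intractable. We use a single lazy sweep instead.
Let $p:=e^{-\Lambda}/8$, and let $K_i$ be the Markov operator that flips bit $i$ with probability $pe^{-H_i(x)}$.
Let $P_j:=K_1\cdots K_j$ describe these updates at sites $1,\dots,j$ in order.
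For $g:\cube^n\to[0,1]$ and a pattern $\beta$ supported in $[j]$, set
\[
W_j(\beta):=\E_\mu\big[(P_jD_\beta g)^2\big].
\]
To estimate it, we draw $w\sim\mu$ and run two independent sweeps from $w$, ending at $X$ and $X'$.
The product $D_\beta g(X)D_\beta g(X')\in[-1,1]$ has mean $W_j(\beta)$ and costs at most $2^{|\beta|+1}$ evaluations of $g$.

\begin{proposition}[One sweep suffices]\label{prop:sweep}
For a $(t,\lambda)$-MRF and every $j\in[n]$:
\begin{enumerate}
\item[(i)] the sum of $W_j(\beta)$ over patterns $\beta$ supported in $[j]$ with $|\beta|\le k$ is at most $\Gamma$;
\item[(ii)] if $|\alpha|\le k$ and $\beta$ is the restriction of $\alpha$ to $[j]$, then $W_j(\beta)\ge c_g(\alpha)^2/\Gamma^2$.
\end{enumerate}
\end{proposition}

These two properties allow a prefix search for all large coefficients, which yields our first result.

\begin{theorem}[Query model]\label{thm:query}
There is an algorithm that, for every unknown $(t,\lambda)$-MRF $\mu$ and every $s$-term DNF $f$, uses random examples and membership queries and returns, with probability at least $1-\zeta$, a hypothesis of error at most $\varepsilon$ under $\mu$.
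It runs in time $n^{O(t)}(s/(\varepsilon\zeta))^{C}$, where $C=C(t,\lambda)$.
\end{theorem}

\subsection{Learning from Random Examples}

By \eqref{eq:trick}, any given coefficient of $f$ can be estimated without queries.
It remains to decide which of the $n^{\Theta(k)}$ coefficients to estimate.

As a function of $\theta$, the coefficient $c_f(\beta)$ plays the role of a leader's objective, with gradient $\mathrm{Cov}_{\mu_\theta}(D_\beta f,X)$.
For product distributions, its derivatives in the fields outside $\beta$ are multiples of the coefficients of larger patterns, and this drives the argument of \citet{kst}.
For MRFs, they also contain indirect effects through all other coordinates.
Identity~\eqref{eq:partial} lets us compare the coefficients nonetheless.

\begin{proposition}[Smoothing exposes restrictions]\label{prop:smooth}
Fix $\mu_0$, $f$, patterns $\beta\preceq\alpha$ with $|\alpha|\le k$, and $a,\xi\in(0,1)$. Let
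\[
A:=15/\sqrt\sigma,\qquad Q:=2\cdot15^k\,\Gamma/(a\xi),\qquad b:=Q^{-1-2\log_2A}.
\]
Then $\Pr_\theta\big[\,|c^{\mu_\theta}_f(\alpha)|\ge a\ \text{ and }\ |c^{\mu_\theta}_f(\beta)|<b\,\big]\le\xi$.
\end{proposition}

A large coefficient can therefore be reached by adding one variable at a time.

\begin{theorem}[Smoothed model]\label{thm:smooth}
There is an algorithm that, for every unknown $(t,\lambda)$-MRF $\mu_0$ and every $s$-term DNF $f$, uses only random examples from $\mu_\theta$ and returns a hypothesis of error at most $\varepsilon$ under $\mu_\theta$.
It succeeds with probability at least $1-\zeta$ over $\theta$, the examples, and its own randomness.
It runs in time $n^{O(t)}(s/(\varepsilon\zeta))^{C}$, where $C=C(t,\lambda,\sigma)$.
\end{theorem}

Polynomial-size decision trees and $O(\log n)$-juntas are polynomial-size DNFs, so both classes are covered.
In particular, for constant order, the degree restriction of \citet{ck} is unnecessary.

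\subsection{Implementation}

We describe the learner under the following assumption, which Appendix~\ref{apdx:main} removes using Fact~\ref{fact}.

\begin{assumption}[Known interactions]\label{ass}
The learner knows the polynomial $H$ of the distribution generating the examples.
\end{assumption}

\paragraph{\texttt{QuerySearch}$(g)$}
Let $\omega:=\tau^2/\Gamma^2$, and start with the list containing the empty pattern.
For $j=1,\dots,n$, take as candidates the current patterns and, for those of size below $k$, their two extensions to coordinate $j$.
Estimate $W_j$ for each candidate within $\omega/4$, and keep those whose estimate is at least $3\omega/4$.
Return the last list.

\paragraph{\texttt{ExampleSearch}$(f)$}
Let $\tau':=b/2$, with $b$ from Proposition~\ref{prop:smooth} for $a=\tau/2$ and $\xi=\zeta/(4s3^k)$.
Keep the empty pattern.
For $\ell=1,\dots,k$, take as candidates all extensions by one coordinate of the kept patterns of size $\ell-1$.
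Estimate $\E_\mu[fB_\alpha]$ for each candidate within $\tau'/4$, and keep those whose estimate has magnitude at least $3\tau'/4$.
Return all kept patterns.

\medskip
Algorithm~\ref{algo} combines the two procedures.
The hypothesis $h$ depends on $\theta$, so Proposition~\ref{prop:smooth} does not apply to it.
However, the learner can evaluate $h$ anywhere by replaying its updates.
It therefore runs \texttt{QuerySearch} on $h$ in both models, which requires no query to $f$.

\begin{algorithm}[ht]
\caption{DNF Learning with Benefits}\label{algo}
\begin{algorithmic}[1]
\STATE $L_f\gets\texttt{QuerySearch}(f)$ (query model) or $\texttt{ExampleSearch}(f)$ (smoothed model)
\STATE $h\gets0$
\LOOP
\STATE $L\gets L_f\cup\texttt{QuerySearch}(h)$
\STATE For each $\alpha\in L$, compute an estimate $e_\alpha$ of $\E_\mu[(f-h)B_\alpha]$ within $\tau/2$
\STATE If $|e_\alpha|\le3\tau/2$ for all $\alpha\in L$, return $\I\{h\ge1/2\}$
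\STATE Choose $\alpha\in L$ with $|e_\alpha|>3\tau/2$
\STATE $h\gets\mathrm{clip}_{[0,1]}\big(h+\mathrm{sign}(e_\alpha)\,\tau\,\Gamma^{-2}B_\alpha\big)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

We extended the DNF learning theorems of \citet{jackson} and \citet{kst} from product distributions to all MRFs of constant order and width.
Identity~\eqref{eq:trick} supplied both a query-free estimator and the near-orthogonality that replaces Parseval's identity.
The exponent $C$ grows rapidly with $t$ and $\lambda$, and we have not optimized it.
We also do not extend the agnostic decision tree theorem of \citet{kst}, because Proposition~\ref{prop:dnf} uses the fact that a satisfied term forces the label.
Whether agnostic learning is possible at low temperature is a natural next question.

\appendix

\section{Proofs}\label{apdx}

\subsection{Proof of Proposition~\ref{prop:bessel}}

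\begin{proof}
Let $R_i(x):=\nu(x^{\oplus i})/\nu(x)$ and $\alpha=(S,z)$.
Overwriting the coordinates of $S$ one at a time expresses $\nu(x^{S\gets z})/\nu(x)$ as a product of $|S|$ factors.
Each has the form $\I\{x_i=z_i\}+\I\{x_i\ne z_i\}R_i'$, where $R_i'$ is $R_i$ with the earlier coordinates fixed.
Each factor has norm at most $\frac32(1+\kappa)\le3\kappa$, and $\|2^{-|S|}\chi_S\|=1$.
Hence $\|B^\nu_\alpha\|\le\Gamma$.

Consider the Gram matrix $M_{\alpha\beta}:=\E_\nu[B^\nu_\alpha B^\nu_\beta]$, indexed by patterns of size at most $k$.
By \eqref{eq:trick}, $M_{\alpha\beta}=\E_\nu[D_\alpha B^\nu_\beta]$.
For fixed $S$, the events $\{X_S=z\}$ partition the cube. Therefore,
\[
\sum_\alpha|M_{\alpha\beta}|\le\sum_S\max|\partial_SB^\nu_\beta|
\le\sum_S\sum_{U\supseteq S}|\widehat{B^\nu_\beta}(U)|=\|B^\nu_\beta\|\le\Gamma .
\]
As $M$ is symmetric, its operator norm is at most $\Gamma$.
Let $c$ be the vector with entries $c_\alpha:=c^\nu_g(\alpha)$. By \eqref{eq:trick} and the Cauchy--Schwarz inequality,
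\[
|c|^2=\E_\nu\Big[g\sum_\alpha c_\alpha B^\nu_\alpha\Big]\le\big(\E_\nu[g^2]\;c^\top Mc\big)^{1/2}\le\big(\Gamma\,\E_\nu[g^2]\big)^{1/2}|c| .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dnf}}

\begin{proof}
Let $g:=f-h$ and $m:=\max_{\alpha\in\mathcal T}|c_g(\alpha)|$.
Since $f\in\{0,1\}$ and $h\in[0,1]$, we have $|g|=2f(1-h)-g$.
The empty pattern gives $|\E_\mu g|\le m$, so
\[
\E_\mu|g|\le m+2\sum_{\text{terms }(V,y)}\E_\mu\big[\I\{X_V=y\}(1-h(X))\big].
\]
A term that is not short holds with probability at most $(1-\delta)^k\le\varepsilon/(16s)$.
Such terms contribute at most $\varepsilon/8$ in total.

For a short term, $g(x^{V\gets y})=1-h(x^{V\gets y})\ge0$ for every $x$. Thus
\[
\E_\mu\big[\I\{X_V=y\}(1-h(X))\big]\le\E_\mu\big[g(X^{V\gets y})\big].
\]
Taylor's formula for a multilinear polynomial gives
\[
g(x^{V\gets y})=\sum_{S\subseteq V}\partial_Sg(x)\prod_{i\in S}(y_i-x_i)=\sum_{S\subseteq V}2^{|S|}\chi_S(y)\,D_{(S,-y_S)}g(x).
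\]
Its expectation is at most $3^km$.
Hence $\E_\mu|g|\le(1+2s3^k)m+\varepsilon/8$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sweep}}

We need two lemmas.
The first shows that a sweep from any starting point has a regular law.
The second shows that a sweep preserves correlations with functions of small norm.
Write $r_i:=e^{-H_i}$. Both $\|pr_i\|$ and $\|p/r_i\|$ are at most $1/8$.

\begin{lemma}\label{lem:regular}
For $w\in\cube^n$, let $\nu_w$ be the law of the first $j$ coordinates after a sweep over $[j]$ started at $w$. Then $\nu_w$ is $\kappa$-regular.
\end{lemma}

\begin{proof}
Let $\rho_i(x):=r_i(x_{<i},w_{\ge i})$. Then $\nu_w=\prod_{i\le j}q_i$, where
\[
q_i(x):=\I\{x_i\ne w_i\}\,p\rho_i+\I\{x_i=w_i\}(1-p\rho_i)=\I\{x_i=w_i\}-x_iw_i\,p\rho_i .
\]
We have $\|1/(p\rho_i)\|\le8e^{2\Lambda}$, and a geometric series gives $\|1/(1-p\rho_i)\|\le8/7$. Hence
\[
\|1/q_i\|\le\tfrac32\big(8e^{2\Lambda}+\tfrac87\big)\le14e^{2\Lambda}.
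\]
Fix $l\le j$, and let a prime denote evaluation at $x^{\oplus l}$.
For $i<l$, we have $q_i'=q_i$.
For $i=l$, we have $q_l'-q_l=-x_lw_l(1-2p\rho_l)$, which has norm at most $5/2$.

For $i>l$, write $\rho_i=e^F$.
Then $\|F\|,\|F'\|\le\Lambda$ and $\|F'-F\|\le2^{t+1}\sum_{U\ni i,l}|\widehat H(U)|$.
The power series of the exponential gives $\|e^{F'}-e^F\|\le e^\Lambda\|F'-F\|$. Consequently,
\[
\sum_{i>l}\|q_i'-q_i\|\le2pe^\Lambda\,2^{t+1}\sum_{i>l}\sum_{U\ni i,l}|\widehat H(U)|\le\tfrac14\,2^{t+1}t\lambda=\frac{t\Lambda}2 .
\]
Combining these bounds,
\[
\Big\|\frac{\nu_w'}{\nu_w}\Big\|\le\prod_{i\le j}\big(1+\|1/q_i\|\,\|q_i'-q_i\|\big)\le\exp\Big(14e^{2\Lambda}\cdot\frac{t\Lambda+5}2\Big)=\kappa .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:invert}
For all functions $G$ and $\psi$, we have $|\E_\mu[G\psi]|\le\E_\mu[(P_jG)^2]^{1/2}\,\|\psi\|$.
\end{lemma}

\begin{proof}
Since $\mu(x)r_i(x)$ does not depend on $x_i$, each $K_i$ is self-adjoint in $L^2(\mu)$.
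Write $K_i=I+pL_i$, where $L_i\psi(x):=r_i(x)(\psi(x^{\oplus i})-\psi(x))$.
Because $r_i(x^{\oplus i})=1/r_i(x)$, the function $u_i:=r_i+1/r_i$ does not depend on $x_i$.
Multiplication by $u_i$ therefore commutes with $L_i$, and $L_i^2=-u_iL_i$.
It follows that $K_i^{-1}=I-p(1-pu_i)^{-1}L_i$. Explicitly,
\[
K_i^{-1}\chi_U=\begin{cases}\chi_U,&i\notin U,\\ a_i\chi_U,&i\in U,\end{cases}
\qquad a_i:=1+\frac{2pr_i}{1-pu_i},\qquad \|a_i\|\le1+\frac{1/4}{3/4}<2 .
\]

For $J\subseteq[n]$, define $\|\psi\|_J:=\sum_U2^{|U\cap J|}|\widehat\psi(U)|$.
This norm is submultiplicative and is at most $\|\psi\|$.
Let $i\in J$. If $i\in U$, then
\[
\|K_i^{-1}\chi_U\|_{J\setminus\{i\}}\le2\cdot2^{|U\cap J|-1}=\|\chi_U\|_J .
\]
If $i\notin U$, the left and right ends of this display are equal.
By linearity, $\|K_i^{-1}\psi\|_{J\setminus\{i\}}\le\|\psi\|_J$ for every $\psi$.

Apply this for $i=j,\dots,1$, starting from $J=[n]$.
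The function $\tilde\psi:=K_1^{-1}\cdots K_j^{-1}\psi$ then satisfies $\max|\tilde\psi|\le\|\psi\|$.
By self-adjointness,
\[
\E_\mu[P_jG\cdot\tilde\psi]=\E_\mu[G\cdot K_j\cdots K_1\tilde\psi]=\E_\mu[G\psi],
\]
and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
Let $g_w$ be $g$ with the coordinates after $j$ fixed to those of $w$.
For $\beta$ supported in $[j]$, we have $P_jD_\beta g(w)=c^{\nu_w}_{g_w}(\beta)$.
By Lemma~\ref{lem:regular} and Proposition~\ref{prop:bessel}, the squares of these numbers over $|\beta|\le k$ sum to at most $\Gamma$.
Averaging over $w\sim\mu$ proves (i).

For (ii), use \eqref{eq:partial} and apply Lemma~\ref{lem:invert} with $G=D_\beta g$ and $\psi=B_{\alpha\setminus\beta}$, whose norm is at most $\Gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:smooth}}

Write $\E_{(\theta)}$ for the expectation over $X\sim\mu_\theta$, and $\E_\theta$ for the expectation over the perturbation.
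The next lemma plays the role of the polynomial anti-concentration bound of \citet{kst}.

\begin{lemma}\label{lem:anti}
Fix a function $G$ and a set $V\subseteq[n]$, and let $M_V:=\sum_{y\in\cube^V}|\E_{(\theta)}[G\,\I\{X_V=y\}]|$.
For every $R>0$,
\[
\Pr_\theta\big[M_V>R\,|\E_{(\theta)}G|\big]\le A^{|V|}R^{-1/2}.
\]
\end{lemma}

\begin{proof}
If a real random variable $Y$ has density at most $d$, then for every $y_0$,
\[
\E|Y-y_0|^{-1/2}\le2d\int_0^{1/(2d)}v^{-1/2}\,\mathrm dv=2\sqrt{2d}.
\]
The variable $e^{2\theta_i}$ has density at most $e^2/(4\sigma)$.
For $u\ne0$, we have $|ue^{\theta_i}+ve^{-\theta_i}|\ge e^{-1}|u|\,|e^{2\theta_i}+v/u|$. Hence
\begin{equation}\label{eq:one}
\E_{\theta_i}|ue^{\theta_i}+ve^{-\theta_i}|^{-1/2}\le A_0|u|^{-1/2},\qquad A_0:=e^{3/2}\sqrt{2/\sigma}.
\end{equation}
Replacing $\theta_i$ by $-\theta_i$ gives the same bound in terms of $v$ when $v\ne0$.

Condition on the fields outside $V$.
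Then $\E_{(\theta)}[G\,\I\{X_V=y\}]=b_ye^{\theta_V\cdot y}/Z(\theta)$, where $Z(\theta)>0$ and the numbers $b_y$ do not depend on $\theta_V$.
If all $b_y$ vanish, the event in question is empty.
Otherwise, let $y^*$ maximize $|b_y|$.
Integrate the coordinates of $\theta_V$ one at a time using \eqref{eq:one}, each time retaining the coefficient of $e^{\theta_iy_i^*}$.
This yields
\[
\E_{\theta_V}\Big|\sum_yb_ye^{\theta_V\cdot y}\Big|^{-1/2}\le A_0^{|V|}|b_{y^*}|^{-1/2}.
\]
Moreover, $\sum_y|b_y|e^{\theta_V\cdot y}\le(2e)^{|V|}|b_{y^*}|$.
The factor $Z(\theta)$ cancels in the ratio $M_V/|\E_{(\theta)}G|$.
The square root of this ratio therefore has mean at most $(\sqrt{2e}\,A_0)^{|V|}=(2e^2/\sqrt\sigma)^{|V|}\le A^{|V|}$.
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $G:=D_\beta f$, which is bounded by $1$ in absolute value and does not depend on $\theta$.
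Write $\alpha\setminus\beta=(S,z)$ and $B^{\mu_0}_{\alpha\setminus\beta}=\sum_U\phi_U\chi_U$.
The numbers $\phi_U$ do not depend on $\theta$, and $\sum_U2^{|U|}|\phi_U|\le\Gamma$. By definition,
\[
B^{\mu_\theta}_{\alpha\setminus\beta}(x)=\sum_U\phi_U\,\chi_U(x)\exp\Big(\sum_{i\in S}\theta_i(z_i-x_i)\Big).
\]
The function multiplying $\phi_U$ depends only on $x_{U\cup S}$ and is bounded by $e^{2k}$.
Put $R:=Q^{2\log_2A}$ and
\[
N:=\sum_U|\phi_U|\,\I\big\{M_{U\cup S}>R\,|\E_{(\theta)}G|\big\}.
\]
Since $M_V\le1$ and $\E_{(\theta)}G=c^{\mu_\theta}_f(\beta)$, identity~\eqref{eq:partial} gives
\begin{equation}\label{eq:compare}
|c^{\mu_\theta}_f(\alpha)|\le e^{2k}\sum_U|\phi_U|\,M_{U\cup S}\le e^{2k}\big(R\,\Gamma\,|c^{\mu_\theta}_f(\beta)|+N\big).
\end{equation}
A probability does not decrease when raised to the power $1/\log_2A\in(0,1)$.
Lemma~\ref{lem:anti} therefore implies $\Pr_\theta[M_V>R|\E_{(\theta)}G|]\le2^{|V|}/Q$.
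Using $2e^2\le15$, we obtain
\[
\E_\theta N\le\frac{2^k\Gamma}Q\le\frac{a\xi}{2e^{2k}}.
\]
Thus $e^{2k}N\le a/2$ with probability at least $1-\xi$.
On this event, \eqref{eq:compare} shows that $|c^{\mu_\theta}_f(\alpha)|\ge a$ implies
\[
|c^{\mu_\theta}_f(\beta)|\ge\frac a{2e^{2k}R\,\Gamma}\ge\frac1{QR}=b .\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:query} and~\ref{thm:smooth}}\label{apdx:main}

\begin{proof}
Smoothing and the estimation of $H$ below each increase the width by at most $1$.
We replace $\lambda$ by $\lambda+2$ in all parameters, so that the propositions apply to every MRF in this proof.
The quantities $2^k$, $\Gamma$, $1/\tau$, and $1/\tau'$ are at most $(s/(\varepsilon\zeta))^{O(1)}$.
We first work under Assumption~\ref{ass} and suppose that every estimate has its stated accuracy.

\paragraph{Query search}
A pattern kept at step $j$ has $W_j\ge\omega/2$.
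By Proposition~\ref{prop:sweep}(i), each list has at most $2\Gamma/\omega$ members.
Suppose that $|\alpha|\le k$ and $|c_g(\alpha)|\ge\tau$.
By Proposition~\ref{prop:sweep}(ii), its restriction to $[j]$ has $W_j\ge\omega$ for every $j$.
By induction, each of these restrictions is kept, so $\alpha$ is returned.

\paragraph{Example search}
A kept nonempty pattern has $|c_f|\ge\tau'/2$, so there are at most $4\Gamma/\tau'^2$ of them by Proposition~\ref{prop:bessel}.
The set $\mathcal T$ does not depend on $\theta$, and there are at most $s3^k$ pairs $\beta\preceq\alpha$ with $\alpha\in\mathcal T$.
By Proposition~\ref{prop:smooth} and a union bound, with probability at least $1-\zeta/4$ over $\theta$, all these pairs satisfy
\begin{equation}\label{eq:strong}
|c_f(\alpha)|\ge\tau/2\ \Longrightarrow\ |c_f(\beta)|\ge2\tau' .
\end{equation}
The algorithm needs only the weaker condition that all these pairs satisfy
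\begin{equation}\label{eq:weak}
|c_f(\alpha)|\ge\tau\ \Longrightarrow\ |c_f(\beta)|\ge\tau' .
\end{equation}
Indeed, under \eqref{eq:weak}, induction on the size shows that if $\alpha\in\mathcal T$ and $|c_f(\alpha)|\ge\tau$, then every restriction of $\alpha$ is kept, including $\alpha$ itself.

\paragraph{Termination and error}
At an update, $\E_\mu[(f-h)B_\alpha]$ has the sign of $e_\alpha$ and magnitude greater than $\tau$.
We have $|B_\alpha|\le\Gamma$, and clipping does not increase $|f-h|$.
Hence $\E_\mu[(f-h)^2]$ decreases by at least $2\tau^2/\Gamma^2-\tau^2/\Gamma^2$.
It starts at no more than $1$, so there are at most $\Gamma^2/\tau^2$ updates.

At termination, every $\alpha\in L$ has $|c_f(\alpha)-c_h(\alpha)|\le2\tau$ by \eqref{eq:trick}.
Every $\alpha\in\mathcal T\setminus L$ has $|c_f(\alpha)|<\tau$ and $|c_h(\alpha)|<\tau$, and so satisfies the same bound.
Proposition~\ref{prop:dnf} and \eqref{eq:param} give $\E_\mu|f-h|\le\varepsilon/4$.
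The returned hypothesis errs only where $|f-h|\ge1/2$, so its error is at most $\varepsilon/2$.

\paragraph{Sampling}
We abort whenever a list size or the number of updates exceeds the bounds above.
The number of estimates is then at most $n(s/(\varepsilon\zeta))^{O(1)}$.
Each is an average over fresh examples of a variable bounded by $\Gamma$ in absolute value.
By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $1-\zeta/4$, using a total number $m=n^{O(1)}(s/(\varepsilon\zeta))^{O(1)}$ of examples fixed in advance.
Evaluating a Benefit takes time $n^{O(t)}$, and evaluating $h$ takes one such evaluation per update.
This gives the stated running time.

\paragraph{Removing Assumption~\ref{ass}}
Apply Fact~\ref{fact} to separate examples, with failure probability $\zeta/4$ and
\[
4\eta=\min\{\varepsilon/2,\ \zeta/(4m),\ \tau'\},
\]
omitting $\tau'$ in the query model.
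Let $\mu'$ be the MRF defined by the resulting $H'$.
Its width exceeds that of $\mu$ by at most $1$.
Also, $e^{-2\eta}\le\mu'/\mu\le e^{2\eta}$, so $\sum_x|\mu'(x)-\mu(x)|\le4\eta$.
Since $|D_\alpha f|\le1$, each coefficient of $f$ changes by at most $4\eta$.
In the smoothed model, $4\eta\le\tau'\le\tau/2$, so \eqref{eq:strong} for $\mu$ implies \eqref{eq:weak} for $\mu'$.

Run Algorithm~\ref{algo} with $H'$.
If its examples came from $\mu'$, the analysis above would give error at most $\varepsilon/2$ under $\mu'$, and hence at most $\varepsilon$ under $\mu$.
Drawing the $m$ examples from $\mu$ instead changes the probability of this outcome by at most $4\eta m\le\zeta/4$.
The failure probabilities from smoothing, estimating $H$, sampling, and this last replacement sum to at most $\zeta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2013)]{afk}
P.~Awasthi, V.~Feldman, and V.~Kanade. Learning using local membership queries. \emph{COLT}, 2013.

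\bibitem[Chandrasekaran et~al.(2026)]{cgmv}
G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and A.~Vasilyan. Learning $\mathsf{AC}^0$ under graphical models. Preprint, 2026.

\bibitem[Chandrasekaran and Klivans(2025)]{ck}
G.~Chandrasekaran and A.~Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.

\bibitem[Daniely and Shalev-Shwartz(2016)]{daniely}
A.~Daniely and S.~Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. \emph{COLT}, 2016.

\bibitem[Feldman(2012)]{feldman}
V.~Feldman. Learning DNF expressions from Fourier spectrum. \emph{COLT}, 2012.

\bibitem[Goldreich and Levin(1989)]{gl}
O.~Goldreich and L.~Levin. A hard-core predicate for all one-way functions. \emph{STOC}, 1989.

\bibitem[Heidari and Khardon(2025)]{heidari}
M.~Heidari and R.~Khardon. Learning DNF through generalized Fourier representations. \emph{COLT}, 2025.

\bibitem[Jackson(1997)]{jackson}
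J.~Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. \emph{J.\ Comput.\ Syst.\ Sci.}, 55(3), 1997.

\bibitem[Kalai et~al.(2009)]{kst}
A.~T. Kalai, A.~Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. \emph{FOCS}, 2009.

\bibitem[Kanade and Mossel(2015)]{kanade}
V.~Kanade and E.~Mossel. MCMC learning. \emph{COLT}, 2015.

\bibitem[Klivans and Meka(2017)]{km}
A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017. arXiv:1706.06274.

\bibitem[Kudo et~al.(2026)]{kudo}
M.~Kudo, T.~Tanabe, A.~Wachi, and Y.~Akimoto. Sample-efficient hypergradient estimation for decentralized bi-level reinforcement learning. arXiv:2603.14867, 2026.

\bibitem[Kushilevitz and Mansour(1993)]{kushilevitz}
E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J.\ Comput.}, 22(6), 1993.

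\bibitem[Movellan(1998)]{movellan}
J.~R. Movellan. A learning theorem for networks at detailed stochastic equilibrium. \emph{Neural Computation}, 10(5), 1998.

\bibitem[Valiant(1984)]{valiant}
L.~G. Valiant. A theory of the learnable. \emph{Commun.\ ACM}, 27(11), 1984.

\bibitem[Verbeurgt(1990)]{verbeurgt}
K.~Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. \emph{COLT}, 1990.

\bibitem[Vuffray et~al.(2016)]{vuffray}
M.~Vuffray, S.~Misra, A.~Lokhov, and M.~Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. \emph{NeurIPS}, 2016.

\end{thebibliography}

\end{document}
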